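# Second-Order Multidimensional ICA: Minimax Analysis of the Residual Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multidimensional components can be separated from piecewise stationary mixtures by joint block diagonalization of covariance matrices. The small-error analysis of Lahat, Cardoso and Messer predicts that the mutual information left between the separated components is $N/T$, where $T$ is the number of samples and $N=\sum_{i<j}m_im_j$ depends only on the component dimensions. Since this Cramér–Rao value does not involve the source covariances, one may hope that it holds uniformly over the model. We determine how far this is true. For Gaussian data with $m$ sensors and $Q\ge2$ stationary domains, each containing at least a constant times $m+\log Q$ samples, the minimax residual mutual information is
$$\frac1T\sum_i m_i(m-m_i)\Big(1+\sqrt{Qm_i/m}\Big)$$
up to universal constants. Hence, for $n$ components of equal dimension, the Cramér–Rao order is uniformly achievable if and only if $Q=O(n)$. The lower bound applies to every estimator and, for $Q\ge3$, already to identifiable models. The upper bound requires neither identifiability nor a bound on the dynamic range. It is attained by the global minimizer of a symmetrized contrast function, and also by maximum likelihood when the domains contain at least a constant times $Q^2m^4$ samples.

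**Index Terms**—Blind source separation, Cramér–Rao bound, joint block diagonalization, minimax risk, multidimensional independent component analysis.

## I. INTRODUCTION

Multidimensional independent component analysis (ICA) [2] deals with observations
$$\mathbf x(t)=\mathbf A\mathbf s(t)=\sum_{i=1}^n\mathbf A_i\mathbf s_i(t),\qquad 1\le t\le T, \tag{1}$$
where $\mathbf A$ is an invertible $m\times m$ matrix and the vectors $\mathbf s_i(t)$, of dimensions $m_i$, are mutually independent. The entries of one $\mathbf s_i(t)$ may be dependent, as in the fetal ECG application of [3]. When the source covariances change between $Q$ stationary domains, separation can be based on joint block diagonalization (JBD) of the sample covariance matrices.

Extending the one-dimensional theory of [4], Lahat, Cardoso and Messer [1] derived the Fisher information matrix (FIM) and the Cramér–Rao lower bound (CRLB) of this model, and showed that maximum likelihood (ML) attains the bound to first order. They later characterized identifiability [5] and analyzed one-dimensional separation followed by grouping [6]. These error analyses fix an identifiable model and let $T\to\infty$. The user, however, does not know whether the source covariances are diverse enough for the errors to be small. It is therefore natural to ask how much of the prediction can be guaranteed without such knowledge, by ML or by any other method.

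For the component errors themselves nothing can be guaranteed, because the model may be arbitrarily close to a non-identifiable one. We consider instead the *residual dependence*, that is, the mutual information between the separated components. It is the population version of the contrast function of [1]. It is meaningful for every model, and its CRLB has the same value wherever the FIM is invertible.

Several results go beyond the classical asymptotics. Deterministic perturbation bounds for JBD, in terms of moduli of uniqueness and irreducibility, are given in [7]. Limit theorems for a growing number of domains and one-dimensional sources are found in [8]. The closest work is that of Bi *et al.* [9], who obtain non-asymptotic minimax rates for the angular error of one-dimensional sources. Their upper bounds assume bounded variances and separated variance profiles. Bounds without a separation condition are known for the reconstruction error of principal component analysis [10]. A square-root dependence on the number of nuisance parameters is known for the singular subspaces of a rectangular matrix [11]; see [12] for the related estimation of a low-rank subspace common to many matrices. It is a form of the incidental parameter effect [13]. We are not aware of a published minimax result for second-order separation of multidimensional components.

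In this paper, we find the minimax residual dependence, up to universal constants, for every block pattern and every $Q\ge2$. We assume Gaussian data and domains of length at least a constant times $m+\log Q$. The lower bound averages over random source covariances and then integrates by parts on the orthogonal group, in the spirit of the invariant Bayesian CRLBs of Wahl [14]. The upper bound uses a symmetrized Kullback–Leibler contrast, of the kind considered for joint diagonalization in [15]. We exploit the fact that it is a weighted residual of the linear equations used in algebraic approaches to JBD [16], [17]. We analyze global minimizers and make no claim about the cost of computing them.

Section II presents the model and the contrast functions, and Section III states the result. The lower bound is derived in Section IV and the upper bound in Section V. Section VI restricts the lower bound to identifiable models, and Section VII gives examples. Auxiliary properties are collected in the appendices.

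Throughout, $\dagger$ denotes transposition, $\|\cdot\|$ the Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm and $\|\cdot\|_{L^p}$ the $L^p$ norm of a random variable. The operator $\mathrm{bdiag}\{\cdot\}$ keeps the diagonal blocks of the pattern $\mathbf m=[m_1,\dots,m_n]$, and $\mathrm{off}\{\mathbf M\}=\mathbf M-\mathrm{bdiag}\{\mathbf M\}$. The symmetric and antisymmetric parts of $\mathbf M$ are $\mathbf M^{\rm s}$ and $\mathbf M^{\rm a}$. The letters $c,C$ stand for positive universal constants, which may change from line to line.

## II. MODEL, FIGURE OF MERIT AND CONTRAST FUNCTIONS

### A. Piecewise Stationary Model

The pattern $\mathbf m$, with $n\ge2$, is known, and so is the partition of the samples into $Q\ge2$ domains. Domain $q$ contains $n_q$ samples, and $n_{\min}=\min_qn_q$. All samples are independent, zero mean and Gaussian, with covariance
$$\mathbf R_q=\mathbf A\mathbf R_S^{(q)}\mathbf A^\dagger$$
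in domain $q$, where $\mathbf R_S^{(q)}$ is positive definite and block diagonal. The sample covariance of domain $q$ is $\overline{\mathbf R}_q$.

We denote by $\Theta$ the set of all such models. The subset $\Theta_0$ consists of those with orthogonal $\mathbf A$ and $\frac12\mathbf I\preceq\mathbf R_S^{(q)}\preceq2\mathbf I$ for all $q$.

An estimator is a measurable function of the data whose value is an invertible de-mixing matrix $\mathbf B$. Its row blocks $\mathbf B_i$ and the column blocks of $\mathbf B^{-1}$ define oblique projectors $\mathbf P_i=[\mathbf B^{-1}]_i\mathbf B_i$, which sum to $\mathbf I$. The true projectors $\mathbf P_i^\star$ correspond to $\mathbf B=\mathbf A^{-1}$.

We call a model *regular* if the only solutions of
$$\mathbf X\mathbf R_q=\mathbf R_q\mathbf X^\dagger,\qquad q=1,\dots,Q, \tag{2}$$
are the linear combinations of the $\mathbf P_i^\star$. Regular models satisfy the identifiability assumptions of [1] (Section VI).

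### B. Residual Dependence

Given $\mathbf B$ and a positive definite $\mathbf R$, let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mathrm{bdiag}\{\mathbf{BRB}^\dagger\}^{-1}\mathbf{BRB}^\dagger$. They are positive and sum to $m$. For $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf R)$, the mutual information between the outputs $\mathbf B_i\mathbf x$ is
$$L(\mathbf B;\mathbf R)=-\frac12\sum_a\log\lambda_a=\frac12\sum_a(\lambda_a-1-\log\lambda_a). \tag{3}$$
Our figure of merit is
$$\mathcal L(\mathbf B)=\frac1T\sum_qn_qL(\mathbf B;\mathbf R_q). \tag{4}$$
It is unaffected by the scale and permutation indeterminacies, and it vanishes exactly when the outputs are independent in every domain.

To relate (4) to [1], write $\mathbf{BA}=\mathbf I+\boldsymbol{\mathcal E}$ and let $\mathbf R_{qi}$ be the $i$th block of $\mathbf R_S^{(q)}$. To second order in $\boldsymbol{\mathcal E}$,
$$T\mathcal L\simeq\frac12\sum_qn_q\sum_{i<j}\big\|\mathbf R_{qi}^{-1/2}(\boldsymbol{\mathcal E}_{ij}\mathbf R_{qj}+\mathbf R_{qi}\boldsymbol{\mathcal E}_{ji}^\dagger)\mathbf R_{qj}^{-1/2}\big\|^2 .$$
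This is half the quadratic form of the FIM in the $2N$ off-block entries of $\boldsymbol{\mathcal E}$, where $N=\sum_{i<j}m_im_j$. When the error covariance is the inverse FIM, as in [1, Sec. IV-C], its mean is $N$. The small-error prediction for $\mathcal L$ is therefore $N/T$ at every regular model. This value serves only as a benchmark and is not used in the proofs.

### C. Two Contrast Functions

The ML estimate $\widehat{\mathbf B}_{\rm ML}$ minimizes $\sum_qn_qL(\mathbf B;\overline{\mathbf R}_q)$ [1, Eq. (16)]. Symmetrizing the divergence in (3) leads to
$$J(\mathbf B;\mathbf R)=\sum_a(\lambda_a^{-1}-1)=\sum_a\frac{(\lambda_a-1)^2}{\lambda_a}\ \ge\ 2L(\mathbf B;\mathbf R). \tag{5}$$
We let $\widehat{\mathbf B}_J$ minimize $\sum_qn_qJ(\mathbf B;\overline{\mathbf R}_q)$. Both contrasts depend only on the row spaces of the $\mathbf B_i$ and diverge when these spaces become linearly dependent. Minimizers therefore exist by compactness, and any measurable choice is allowed.

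The advantage of $J$ is that it is quadratic in the projectors:
$$J(\mathbf B;\mathbf R)=\sum_i j(\mathbf P_i;\mathbf R),\qquad j(\mathbf X;\mathbf R)=\mathrm{tr}\{\mathbf X^\dagger\mathbf R^{-1}\mathbf X\mathbf R-\mathbf X^2\}=2\big\|(\mathbf R^{-1/2}\mathbf X\mathbf R^{1/2})^{\rm a}\big\|^2. \tag{6}$$
Indeed, $j(\mathbf{GXG}^{-1};\mathbf{GRG}^\dagger)=j(\mathbf X;\mathbf R)$ for any invertible $\mathbf G$, and the choice $\mathbf G=\mathbf B$ turns the sum in (6) into (5). Note also that $j(\mathbf I-\mathbf X;\mathbf R)=j(\mathbf X;\mathbf R)$.

## III. THE MINIMAX RATE

Define
$$\rho=\sum_{i=1}^nm_i(m-m_i)\Big(1+\sqrt{\frac{Qm_i}{m}}\Big)=2N\Big(1+\sqrt{\frac{Q}{n_{\rm eff}}}\Big), \tag{7}$$
where the *effective number of components* is given by
$$n_{\rm eff}^{-1/2}=\frac1{2N}\sum_im_i(m-m_i)\sqrt{m_i/m}.$$
For components of equal dimension, $n_{\rm eff}=n$.

**Theorem 1:** There are universal constants $C_0,c,C>0$ such that the following holds in the Gaussian model of Section II-A whenever
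$$n_{\min}\ge C_0(m+\log Q). \tag{8}$$

(a) Every estimator satisfies $\sup_{\Theta_0}E\,\mathcal L(\widehat{\mathbf B})\ge c\rho/T$. If $Q\ge3$, the supremum may be restricted to the regular models in $\Theta_0$.

(b) $\sup_\Theta E\,\mathcal L(\widehat{\mathbf B}_J)\le C\rho/T$.

(c) If $n_{\min}\ge C_0Q^2m^4$, then also $\sup_\Theta E\,\mathcal L(\widehat{\mathbf B}_{\rm ML})\le C\rho/T$.

Thus, under (8), the ratio of the minimax risk to the Cramér–Rao value $N/T$ is of order $1+\sqrt{Q/n_{\rm eff}}$, however long the domains are. This does not contradict [1], because the least favorable models change with the domain lengths.

## IV. LOWER BOUND

In this section we order the domains and the components so that $n_1\ge\dots\ge n_Q$ and $m_1\ge\dots\ge m_n$, and we fix an estimator $\widehat{\mathbf B}$.

By Property B.1, there is an orthogonal matrix $\mathbf O$, depending only on $\widehat{\mathbf B}$, such that
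$$L(\widehat{\mathbf B};\mathbf I)+L(\widehat{\mathbf B};\mathbf R)\ge c\,\|\mathrm{off}\{\mathbf O^\dagger\mathbf R^{-1}\mathbf O\}\|^2\qquad\text{whenever }\tfrac12\mathbf I\preceq\mathbf R\preceq2\mathbf I. \tag{9}$$
Let $\widehat{\boldsymbol\Pi}_k$ be the orthogonal projector onto the $k$th column block of $\mathbf O$.

### A. Random Source Covariances

We use the following prior twice. Its ingredients are:

- dimensions $d_i$ with sum $m$, and numbers $\theta_i\in(0,1]$;
- a Haar distributed orthogonal matrix $\mathbf U$, with column blocks $\mathbf U_i$ of widths $d_i$;
- a set $\mathcal A$ of *active* domains, consisting of the last $|\mathcal A|\le Q/2$ domains.

We set
$$\mathbf R_q=\mathbf I\quad(q\notin\mathcal A),\qquad \mathbf R_q^{-1}=\sum_i\mathbf U_i\mathbf K_{qi}\mathbf U_i^\dagger\quad(q\in\mathcal A). \tag{10}$$
The $\mathbf K_{qi}$ are Wishart matrices, independent of each other and of $\mathbf U$, with mean $\mathbf I$ and $\kappa_{qi}=\lceil n_q/\theta_i\rceil$ degrees of freedom. Thus $\theta_i/2\le n_q/\kappa_{qi}\le\theta_i$.

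Let $\mathcal G$ be the event that all $\mathbf K_{qi}$ lie between $\frac12\mathbf I$ and $2\mathbf I$. In both uses of the prior, the model belongs to $\Theta_0$ on $\mathcal G$.

Let $\mathbf Y_{qi}$ be the $d_i\times n_q$ matrix with columns $\mathbf U_i^\dagger\mathbf x(t)$, for $t$ in domain $q$, and let $\mathbf S_{qi}=\mathbf Y_{qi}\mathbf Y_{qi}^\dagger/n_q$. We drop the indices $q,i$ for a moment. By conjugacy, $\mathbf Y$ has density proportional to
$$\det(\kappa\mathbf I+\mathbf{YY}^\dagger)^{-(\kappa+n_q)/2}. \tag{11}$$
Given $\mathbf U$ and the data, the matrices $\mathbf K$ are independent and Wishart, with $\kappa+n_q$ degrees of freedom and scale $\boldsymbol\Psi=(\kappa\mathbf I+n_q\mathbf S)^{-1}$. The Wishart variance formula [18] gives, for any vectors $\mathbf y,\mathbf z$ and when $\|\mathbf S\|_{\rm op}\le4$,
$$\mathrm{Var}(\mathbf y^\dagger\mathbf K\mathbf z\mid\mathbf U,\text{data})\ge(\kappa+n_q)(\mathbf y^\dagger\boldsymbol\Psi\mathbf y)(\mathbf z^\dagger\boldsymbol\Psi\mathbf z)\ge\frac{|\mathbf y|^2|\mathbf z|^2}{25\kappa}. \tag{12}$$

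With $\boldsymbol\Pi_i=\mathbf U_i\mathbf U_i^\dagger$, define
$$t_{ik}=\mathrm{tr}\{\widehat{\boldsymbol\Pi}_k\boldsymbol\Pi_i\},\qquad \varphi_i=\sum_{k\ne l}t_{ik}t_{il}=d_i^2-\sum_kt_{ik}^2 .$$
The quantity $\varphi_i\in[0,d_i^2]$ measures how much the $i$th subspace is spread over several outputs. Put $Z_q=\|\mathrm{off}\{\mathbf O^\dagger\mathbf R_q^{-1}\mathbf O\}\|^2$.

We have $\mathbf S=\mathbf K^{-1/2}\mathbf S^0\mathbf K^{-1/2}$, where $\mathbf S^0$ is the sample covariance of standard Gaussian vectors. By Property A.1, the probability $p$ that $\mathcal G$ fails or that some $\|\mathbf S_{qi}\|_{\rm op}$ exceeds 4 is at most $4Qm\,e^{Cm-cn_{\min}}$. For $q\in\mathcal A$,
$$n_qEZ_q\ge\frac1{50}\sum_i\theta_i(E\varphi_i-p\,d_i^2),\qquad n_qE\{Z_q1_{\mathcal G^c}\}\le C\sqrt p\sum_i\theta_id_i^2 . \tag{13}$$
For the first inequality, we bound the conditional second moment of each off-block entry $(a,b)$ from below by its variance. We then apply (12) with $\mathbf y=\mathbf U_i^\dagger\mathbf o_a$ and $\mathbf z=\mathbf U_i^\dagger\mathbf o_b$, where $\mathbf o_a$ are the columns of $\mathbf O$. The second inequality follows from $Z_q\le\sum_i\|\mathbf K_{qi}-\mathbf I\|^2$, the Cauchy–Schwarz inequality and Property A.1.

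The inactive domains contain at least as many samples as the active ones. Hence (9) gives $T\mathcal L(\widehat{\mathbf B})\ge c\sum_{q\in\mathcal A}n_qZ_q$ on $\mathcal G$. Taking $C_0$ large in (8), we conclude from (13) that
$$T\sup_{\Theta_0}E\,\mathcal L(\widehat{\mathbf B})\ge c\,|\mathcal A|\sum_i\theta_i\Big(E\varphi_i-\frac{d_i^2}{32m^2}\Big). \tag{14}$$

As a first use, take one active domain, a single block $d_1=m$, and $\theta_1=1$. On $\mathcal G$ the model is in $\Theta_0$, with the eigenvectors of $\mathbf R_Q$ as mixing matrix. Here $t_{1k}=m_k$ and $\varphi_1=2N$, so that
$$T\sup_{\Theta_0}E\,\mathcal L(\widehat{\mathbf B})\ge cN. \tag{15}$$

In the rest of this section we take $d_i=m_i$, so that $\mathbf A=\mathbf U$. We also take $|\mathcal A|=\lfloor Q/2\rfloor$ and
$$\theta_i=\eta\min\Big(1,\sqrt{\frac m{Qm_i}}\Big), \tag{16}$$
where $\eta\le1$ is a universal constant to be chosen.

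### B. Fisher Information After Averaging

Fix a component $i$. For an index $a$ in block $i$ and an index $b$ outside it, let $\partial_{ab}$ be the derivative along the rotation of columns $a$ and $b$ of $\mathbf U$. That is, $\partial_{ab}\mathbf u_a=\mathbf u_b$ and $\partial_{ab}\mathbf u_b=-\mathbf u_a$. Let $\nabla$ be the vector of these $m_i(m-m_i)$ derivatives, and let $\nabla^2=\sum_{a,b}\partial_{ab}^2$.

Let $f$ be the density of the data given $\mathbf U$ alone. Up to a factor which does not depend on $\mathbf U$, it is the product of the terms (11). The gradient of the logarithm of (11) with respect to $\mathbf Y$ is $-(\mathbf I+\mathbf M)\mathbf Y$, where
$$\mathbf M=(\kappa+n_q)\boldsymbol\Psi-\mathbf I=n_q\boldsymbol\Psi(\mathbf I-\mathbf S).$$
Therefore, for $b$ in block $j$, the score $\partial_{ab}\log f$ is the $(a,b)$ entry of
$$\sum_{q\in\mathcal A}\big(\mathbf Y_{qi}\mathbf Y_{qj}^\dagger\mathbf M_{qj}-\mathbf M_{qi}\mathbf Y_{qi}\mathbf Y_{qj}^\dagger\big). \tag{17}$$
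The summands in (17) are independent, and they have zero mean by sign symmetry. Moreover,
$$E\|\mathbf M_{qi}\mathbf Y_{qi}\mathbf Y_{qj}^\dagger\|^2\le Cm_jE\|\mathbf M_{qi}\mathbf Y_{qi}\|^2\le Cm_jn_q\theta_i^2\,E\,\mathrm{tr}\{\mathbf S_{qi}(\mathbf S_{qi}-\mathbf I)^2\}\le Cm_j\theta_i^2m_i^2 .$$
The first step uses the independence of the blocks and $E\{\mathbf Y_{qj}^\dagger\mathbf Y_{qj}\}=E\,\mathrm{tr}\{\mathbf K_{qj}^{-1}\}\,\mathbf I$. The second uses $\|n_q\boldsymbol\Psi\|_{\rm op}\le\theta_i$. The third uses Property A.1, by which $\|\mathbf S_{qi}-\mathbf I\|_{\rm op}$ has $L^4$ norm at most $C\sqrt{m_i/n_q}$.

Since $Q\theta_i^2m_i\le\eta^2m$ for every $i$, summation over $q$ and $j\ne i$ yields
$$E|\nabla\log f|^2\le C\eta^2\,m\,m_i(m-m_i). \tag{18}$$
This is the source of the factor $\sqrt Q$: the loss (14) is linear in $\theta_i$, whereas the information is quadratic in $\theta_i$.

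### C. From Fisher Information to Residual Dependence

We now fix the data, regard $\varphi_i$ as a function of $\mathbf U$, and write $t_k=t_{ik}$. Direct differentiation gives
$$\partial_{ab}t_k=2\mathbf u_a^\dagger\widehat{\boldsymbol\Pi}_k\mathbf u_b,\qquad \nabla^2t_k=2(m_im_k-mt_k).$$
The matrices $\mathbf W_k=\boldsymbol\Pi_i\widehat{\boldsymbol\Pi}_k\boldsymbol\Pi_i$ are positive semidefinite and sum to $\boldsymbol\Pi_i$. Hence
$$\sum_k|\nabla t_k|^2=4\sum_k\mathrm{tr}\{\mathbf W_k-\mathbf W_k^2\}=4\sum_{k\ne l}\mathrm{tr}\{\mathbf W_k\mathbf W_l\}\le4\varphi_i .$$
Using $\sum_kt_k=m_i$, $m_k\le m_1$ and $m\ge2$, we obtain
$$\nabla^2\varphi_i=-2\sum_k\big(t_k\nabla^2t_k+|\nabla t_k|^2\big)\ge4m_i^2(m-m_1)-8m\varphi_i. \tag{19}$$
In addition,
$$|\nabla\varphi_i|=4\Big\|(\mathbf I-\boldsymbol\Pi_i)\Big(\sum_kt_k\widehat{\boldsymbol\Pi}_k\Big)\boldsymbol\Pi_i\Big\|\le4m_i\sqrt{\frac{2m_i(m-m_i)}m}, \tag{20}$$
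because the matrix in (20) has spectral norm at most $m_i$ and rank at most $\min(m_i,m-m_i)$.

The Haar measure is invariant under the rotations which define $\nabla$. Integrating by parts, and then using (18) and (20),
$$E\nabla^2\varphi_i=-E\{\nabla\varphi_i^\dagger\nabla\log f\}\le C\eta\,m_i^2(m-m_i). \tag{21}$$
Let $\mathcal I=\{i:\ m-m_i\le2(m-m_1)\}$, and choose $\eta$ so that $C\eta\le1$ in (21). Comparing (19) with (21),
$$E\varphi_i\ge\frac{m_i^2(m-m_1)}{4m}\ge\frac{m_i^2(m-m_i)}{8m},\qquad i\in\mathcal I. \tag{22}$$

### D. Final Form of the Bound

We substitute (22) in (14), and use $\varphi_i\ge0$ for $i\notin\mathcal I$. Note that $1\in\mathcal I$ and $\theta_im_i^2\le\theta_1m_1^2$. The negative terms in (14) thus sum to at most $\theta_1m_1^2/(32m)$, which is at most a quarter of the positive term with $i=1$. With $x_i=Qm_i/m$, we get
$$T\sup_{\Theta_0}E\,\mathcal L(\widehat{\mathbf B})\ge c\sum_{i\in\mathcal I}m_i(m-m_i)\min(x_i,\sqrt{x_i}). \tag{23}$$

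If $m_1\le m/2$, then $\mathcal I$ contains all the components. Since $\sqrt x\le1+\min(x,\sqrt x)$, adding (15) and (23) gives the bound $c\rho$.

If $m_1>m/2$, then $2N\le3m_1(m-m_1)$ and $x_1\ge Q/2\ge1$. The term $i=1$ of (23) is then at least $cN\sqrt Q\ge c\rho$.

This proves the first assertion of Theorem 1(a). The second is proved in Section VI.

## V. ERROR ANALYSIS

We now fix an arbitrary model in $\Theta$. The estimated projectors need not be close to the true ones, so a first-order expansion around $\mathbf P_i^\star$ is not available. We expand instead around an orthogonal projector which depends on the candidate solution but is common to all the domains.

### A. Error Decomposition

For an oblique projector $\mathbf P$, put
$$\mathbf X_q=\mathbf R_q^{-1/2}\mathbf P\mathbf R_q^{1/2},\qquad \ell^2(\mathbf P)=\sum_qn_q\,j(\mathbf P;\mathbf R_q)=2\sum_qn_q\|\mathbf X_q^{\rm a}\|^2.$$
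The loss and the contrasts are invariant under a change of sensor coordinates. By Property B.2, we may choose these coordinates so that, for every $\mathbf P$,
$$\mathbf X_q=\boldsymbol\Pi+\boldsymbol\Delta_q,\qquad|\boldsymbol\Delta|^2\triangleq\sum_qn_q\|\boldsymbol\Delta_q\|^2\le8\ell^2(\mathbf P), \tag{24}$$
where $\boldsymbol\Pi$ is the orthogonal projector onto the range of $\mathbf P$. No condition number enters (24).

Let $\mathbf S_q=\mathbf R_q^{-1/2}\overline{\mathbf R}_q\mathbf R_q^{-1/2}$, and define
$$\omega_q=\|\mathbf S_q-\mathbf I\|_{\rm op},\qquad w_q=\frac{n_q\omega_q^2}m,\qquad W=\max_qw_q,\qquad V^2=\sum_qw_q^2 .$$
Let $\mathcal H$ be the event $\max_q\omega_q\le\varepsilon$, with $\varepsilon=1/204$. Property A.1 and (8) give
$$\Pr(\mathcal H^c)\le(Qm)^{-6},\qquad EV\le C\sqrt Q,\qquad E\{W1_{\mathcal H}\}\le C\Big(1+\frac{\log Q}m\Big). \tag{25}$$
Until Section V-C we work on $\mathcal H$. We write $E'$ for the expectation given the eigenvalues of all the $\mathbf S_q$. Under $E'$, the eigenvector matrices can be taken independent and Haar distributed on $SO(m)$.

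The finite-sample error in the contrast is the quadratic form
$$\Phi_q(\mathbf X)=n_q\big(j(\mathbf X;\mathbf S_q)-j(\mathbf X;\mathbf I)\big)=n_q\,\mathrm{tr}\{\mathbf X^\dagger(\mathbf S_q^{-1}\mathbf X\mathbf S_q-\mathbf X)\},$$
which satisfies $|\Phi_q(\mathbf X)|\le3\varepsilon n_q\|\mathbf X\|^2$. Write
$$\mathbf S_q^{-1}-\mathbf I=\alpha_q\mathbf I+\mathbf C_q,\qquad \mathbf S_q-\mathbf I=\beta_q\mathbf I+\mathbf D_q,$$
with $\mathbf C_q$ and $\mathbf D_q$ traceless, and set
$$\mathbf H_q=\mathbf S_q+\mathbf S_q^{-1}-2\mathbf I+\alpha_q\mathbf D_q+\beta_q\mathbf C_q+\alpha_q\beta_q\mathbf I .$$
Then $\|\mathbf H_q\|_{\rm op}\le C\omega_q^2$, and for any orthogonal projector $\boldsymbol\Pi$,
$$\Phi_q(\boldsymbol\Pi)=n_q\mathrm{tr}\{\boldsymbol\Pi\mathbf C_q\boldsymbol\Pi\mathbf D_q\}+n_q\mathrm{tr}\{\boldsymbol\Pi\mathbf H_q\}. \tag{26}$$

For a small component, the last term of (26) fluctuates too much to be bounded separately. However, it is linear in the projector, and the projectors sum to $\mathbf I$. We therefore remove it by defining
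$$G(\mathbf P)=\sum_q\big(\Phi_q(\mathbf X_q)-n_q\mathrm{tr}\{\mathbf X_q\mathbf H_q\}\big).$$
By (6), for every $\mathbf B$,
$$\sum_qn_qJ(\mathbf B;\overline{\mathbf R}_q)=\sum_i\big(\ell^2(\mathbf P_i)+G(\mathbf P_i)\big)+\sum_qn_q\mathrm{tr}\{\mathbf H_q\}. \tag{27}$$

### B. Uniform Control of the Error Terms

Fix $i$ and let $r=\min(m_i,m-m_i)$. Let $\mathcal B$ be the set of $m\times m$ matrices of rank at most $r$ and spectral norm at most 1. Let $\mathcal D$ be the set of sequences $\boldsymbol\Delta_q=\mathbf R_q^{-1/2}\mathbf Y\mathbf R_q^{1/2}-\mathbf Y'$ with $|\boldsymbol\Delta|=1$, where $\mathbf Y$ and $\mathbf Y'$ have rank at most $r$. For $\mathbf M,\mathbf M'\in\mathcal B$ and $\boldsymbol\Delta\in\mathcal D$, consider
$$\begin{aligned}f_1&=\sum_qn_q\mathrm{tr}\{\mathbf M\mathbf C_q\mathbf M'\mathbf D_q\},&f_2&=\sum_qn_q\mathrm{tr}\{\mathbf M\mathbf H_q\},\\ f_3&=\sum_qn_q\mathrm{tr}\{\boldsymbol\Delta_q^\dagger(\mathbf S_q^{-1}\mathbf M\mathbf S_q-\mathbf M)\},&f_4&=\sum_qn_q\mathrm{tr}\{\boldsymbol\Delta_q^\dagger\mathbf H_q\},\end{aligned}$$
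and let $F_k=\sup|f_k-E'f_k|$. We show in Appendix C that
$$E'F_1\le C(r\sqrt{rm}\,V+rmW),\qquad E'F_2\le CrmV,\qquad E'(F_3^2+F_4^2)\le CrmW. \tag{28}$$

Let $\mathbf P$ be a deterministic projector of rank $m_i$, and write $\ell=\ell(\mathbf P)$. We first compute $E'G(\mathbf P)$. The form $E'\Phi_q$ is invariant under orthogonal conjugation. The scalar, traceless symmetric and antisymmetric matrices are irreducible and pairwise inequivalent representations of $O(m)$. Hence $E'\Phi_q$ is a combination of the squared norms of these three parts, with coefficients of modulus at most $3\varepsilon n_q$.

Now $\mathrm{tr}\,\mathbf X_q=\mathrm{tr}\,\mathbf X_q^2=m_i$, so that $\|\mathbf X_q^{\rm s}\|^2=m_i+\|\mathbf X_q^{\rm a}\|^2$. Since $E'\mathbf H_q$ is scalar, there is a number $\mu_i$, which does not depend on $\mathbf P$, such that
$$|E'G(\mathbf P)-\mu_i|\le3\varepsilon\ell^2. \tag{29}$$

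Next, suppose that $m_i\le m/2$. By (24) and (26),
$$G(\mathbf P)=f_1+|\boldsymbol\Delta|(2f_3-f_4)+\sum_q\Phi_q(\boldsymbol\Delta_q),$$
where the $f_k$ are evaluated at $\mathbf M=\mathbf M'=\boldsymbol\Pi$ and at $\boldsymbol\Delta/|\boldsymbol\Delta|$. The middle term is absent if $\boldsymbol\Delta=\mathbf 0$.

If $m_i>m/2$, we apply (24) to $\mathbf I-\mathbf P$, which has rank $r$ and the same values of $\ell$ and $\Phi_q$. This gives
$$G(\mathbf P)=f_1+2f_2+|\boldsymbol\Delta|(2f_3+f_4)+\sum_q\Phi_q(\boldsymbol\Delta_q)-\sum_qn_q\mathrm{tr}\{\mathbf H_q\},$$
where the last sum depends only on the eigenvalues.

In both cases, the term $\sum_q\Phi_q(\boldsymbol\Delta_q)$ differs from its conditional mean by at most $6\varepsilon|\boldsymbol\Delta|^2\le48\varepsilon\ell^2$. Also, $|\boldsymbol\Delta|z\le\ell^2/4+8z^2$ for any $z\ge0$. Since $51\varepsilon=1/4$, these bounds and (29) give, simultaneously for all projectors of rank $m_i$,
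$$|G(\mathbf P)-\mu_i|\le\tfrac12\ell^2(\mathbf P)+\xi_i,\qquad\xi_i=F_1+2F_2\,1_{\{m_i>m/2\}}+8(2F_3+F_4)^2. \tag{30}$$
Finally, (25), (28), $rm\le2m_i(m-m_i)$ and $\log Q\le\sqrt Q$ yield
$$E\{\xi_i1_{\mathcal H}\}\le Cm_i(m-m_i)\big(1+\sqrt{Qm_i/m}\big). \tag{31}$$

### C. Risk of the Symmetrized Contrast

Let $J^\star=\sum_qn_qJ(\mathbf A^{-1};\overline{\mathbf R}_q)$. Suppose that $\mathbf B$ satisfies
$$\sum_qn_qJ(\mathbf B;\overline{\mathbf R}_q)\le J^\star+\tau. \tag{32}$$
We apply (27) and (30) to both sides of (32), noting that $\ell(\mathbf P_i^\star)=0$. Together with (5), this gives on $\mathcal H$
$$T\mathcal L(\mathbf B)\le\frac12\sum_i\ell^2(\mathbf P_i)\le2\sum_i\xi_i+\tau. \tag{33}$$

On exceptional events a crude bound suffices. Both estimators satisfy $\sum_qn_qL(\widehat{\mathbf B};\overline{\mathbf R}_q)\le J^\star/2$, so Property B.3 implies
$$T\mathcal L(\widehat{\mathbf B})\le J^\star+\frac m2\sum_qn_q\|\log\mathbf S_q\|^2 .$$
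To bound $J^\star$, note that $\mathbf X_q$ is an orthogonal projector when $\mathbf P=\mathbf P_i^\star$. For symmetric $\mathbf X$, written in an eigenbasis of $\mathbf S$ with eigenvalues $s_a$,
$$j(\mathbf X;\mathbf S)=\sum_{a,b}X_{ab}^2\frac{(s_a-s_b)^2}{2s_as_b}.$$
Hence $J^\star\le2m\sum_qn_q\omega_q^2\|\mathbf S_q^{-1}\|_{\rm op}^2$. By Property A.1, for both estimators,
$$\|J^\star\|_{L^4}\le CQm^2,\qquad\|T\mathcal L(\widehat{\mathbf B})\|_{L^2}\le CQm^3. \tag{34}$$

By (25), (34) and the Cauchy–Schwarz inequality, the event $\mathcal H^c$ contributes at most $C$ to $E\,T\mathcal L$. The estimate $\widehat{\mathbf B}_J$ satisfies (32) with $\tau=0$, so (31) and (33) prove Theorem 1(b).

### D. Risk of Maximum Likelihood

Suppose that $J^\star\le n_{\min}$. For $\mathbf B=\widehat{\mathbf B}_{\rm ML}$ and for $\mathbf B=\mathbf A^{-1}$, we then have $L(\mathbf B;\overline{\mathbf R}_q)\le J^\star/(2n_{\min})\le1/2$ in every domain. By (3), the corresponding $\lambda_a$ lie in a fixed compact subinterval of $(0,\infty)$. A Taylor expansion of (3) and (5) gives
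$$|J-4L|\le C\sum_a|\lambda_a-1|^3\le CL^{3/2}.$$
Applying this to both matrices shows that $\widehat{\mathbf B}_{\rm ML}$ satisfies (32) with $\tau=C(J^\star)^{3/2}n_{\min}^{-1/2}$.

If $n_{\min}\ge C_0Q^2m^4$, then (34) gives $E\tau\le Cm\sqrt Q\le C\rho$. It also gives $\Pr(J^\star>n_{\min})\le C(Qm^2)^{-4}$, so this event contributes at most $C$ to $E\,T\mathcal L$. Theorem 1(c) now follows as in Section V-C.

## VI. IDENTIFIABILITY

The projectors of any exact JBD of the $\mathbf R_q$ solve (2). In a regular model, the components are therefore irreducible and the decomposition is unique. The FIM is invertible as well. Indeed, a null vector satisfies $\boldsymbol{\mathcal E}_{ij}\mathbf R_{qj}+\mathbf R_{qi}\boldsymbol{\mathcal E}_{ji}^\dagger=\mathbf 0$ for all $q$. In source coordinates, the matrix with blocks $\boldsymbol{\mathcal E}_{ij}$ and $-\boldsymbol{\mathcal E}_{ji}$ is then an off-block solution of (2), and must vanish.

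Let $Q\ge3$. In source coordinates, regularity means that the linear system (2) has the largest possible rank, $m^2-n$. This happens for the following choice:

- $\mathbf R_S^{(1)}=\mathbf I$ forces $\mathbf X$ to be symmetric.
- A diagonal $\mathbf R_S^{(2)}$ with distinct entries then forces $\mathbf X$ to be diagonal.
- An $\mathbf R_S^{(3)}$ without zeros in its diagonal blocks forces $\mathbf X$ to be scalar on each block.

The non-regular source covariances therefore lie in a proper algebraic subset, and the regular models are dense in $\Theta_0$.

For fixed data, the loss and the likelihood are continuous in the model. By Fatou's lemma, the risk of any estimator is lower semicontinuous, so its supremum over a dense subset of $\Theta_0$ equals its supremum over $\Theta_0$. This completes the proof of Theorem 1. $\square$

## VII. EXAMPLES

Table I evaluates (7) for four families of patterns.

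**TABLE I.** Orders of the Cramér–Rao value and of the minimax value of $T\,E\mathcal L$ under (8), with $k\le m/2$

| Pattern | Cramér–Rao | Minimax | Same order if and only if |
|---|---|---|---|
| $[1,\dots,1]$ | $m^2$ | $m^2+m^{3/2}\sqrt Q$ | $Q=O(m)$ |
| $n$ equal blocks | $m^2$ | $m^2(1+\sqrt{Q/n})$ | $Q=O(n)$ |
| $[k,1,\dots,1]$ | $m^2$ | $m^2+\sqrt{Qm}\,(k^{3/2}+m)$ | $Q=O(\min\{m,(m/k)^3\})$ |
| $[m-k,k]$ | $km$ | $km\sqrt Q$ | $Q=O(1)$ |

The first three rows have the same Cramér–Rao order but different minimax rates. One-dimensional sources tolerate a number of domains proportional to the number of sensors, whereas two components tolerate only a bounded number. The third row shows that a single component of dimension much larger than $m^{2/3}$ contributes more to the $\sqrt Q$ term than all the one-dimensional sources together.

## VIII. CONCLUSION

For Gaussian data and domains satisfying (8), the Cramér–Rao prediction for the residual dependence can be made uniform over all models at the price of a factor of order $1+\sqrt{Q/n_{\rm eff}}$. No estimator avoids this factor. For sufficiently long domains, the worst-case performance of the ML method of [1] cannot be improved by more than a universal constant. We have not determined the constants, nor whether ML remains optimal in the whole range (8).

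## APPENDIX A
## QUOTED RESULTS

*Property A.1 ([19, Sec. 4.6], [20, Prop. A.3]):* Let $\mathbf S$ be the sample covariance of $\nu\ge Ck$ standard Gaussian vectors in $\mathbb R^k$. Then
$$\Pr(\|\mathbf S-\mathbf I\|_{\rm op}>t)\le2e^{Ck-c\nu t^2},\qquad0<t\le1.$$
Moreover, $\|\mathbf S-\mathbf I\|_{\rm op}$ and $\|\mathbf S^{-1}\|_{\rm op}$ have $L^{32}$ norms at most $C\sqrt{k/\nu}$ and $C$, respectively. Consequently, $\|\mathbf S^{-1}-\mathbf I\|_{\rm op}$ and $\|\log\mathbf S\|_{\rm op}$ have $L^{16}$ norms at most $C\sqrt{k/\nu}$.

*Property A.2:* The Haar measure on $SO(m)^Q$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $C/m$ ([21, Ch. 5]; for $m=2$ this is the inequality on the circle). Hence, by [22], for Lipschitz $f$ and $p\ge2$,
$$\|f-Ef\|_{L^p}\le C\sqrt{p/m}\,\big\||\mathrm{grad}f|\big\|_{L^p}.$$

*Property A.3 (Warren [23]):* If $h\ge s$, then $h$ real polynomials of degree at most 2 in $s$ variables take at most $(8eh/s)^s$ sign patterns without zeros.

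*Property A.4 (Dudley's bound [19, Sec. 8.1]):* Let $f$ be a random linear form on a Euclidean space, with $\|f(\mathbf z)\|_{L^p}\le\sigma\sqrt p\,|\mathbf z|$ for all $\mathbf z$ and $p\ge2$. Let $\mathcal D$ be a set of unit vectors whose $\delta$-separated subsets have at most $(2/\delta)^{Cs}$ elements, for $0<\delta\le1$. Then $\|\sup_{\mathcal D}|f|\|_{L^p}\le C\sigma(\sqrt s+\sqrt p)$.

## APPENDIX B
## SOME PROPERTIES OF THE CONTRAST FUNCTIONS

*Property B.1:* For every invertible $\mathbf B$ there is an orthogonal $\mathbf O$, depending continuously on $\mathbf B$, for which (9) holds.

*Proof:* Let $\mathbf V=\mathbf B^\dagger\mathrm{bdiag}\{\mathbf{BB}^\dagger\}^{-1/2}$, whose column blocks are orthonormal, and let $\mathbf O$ be its orthogonal polar factor. Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, (3) gives $\|\mathbf V-\mathbf O\|^2\le2L(\mathbf B;\mathbf I)$.

Let $\mathbf Z=\mathrm{bdiag}\{\mathbf V^\dagger\mathbf{RV}\}^{1/2}$. The same argument provides an orthogonal $\mathbf O'$ with $\|\mathbf R^{1/2}\mathbf V\mathbf Z^{-1}-\mathbf O'\|^2\le2L(\mathbf B;\mathbf R)$.

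The matrices $\mathbf G=\mathbf R^{1/2}\mathbf O$ and $\mathbf G'=\mathbf O'\mathbf Z$ have singular values in $[2^{-1/2},2^{1/2}]$. Comparing both with $\mathbf R^{1/2}\mathbf V$,
$$\|\mathbf G-\mathbf G'\|\le2\sqrt{L(\mathbf B;\mathbf I)}+2\sqrt{L(\mathbf B;\mathbf R)}.$$
Therefore $(\mathbf G^\dagger\mathbf G)^{-1}=\mathbf O^\dagger\mathbf R^{-1}\mathbf O$ is within $C\|\mathbf G-\mathbf G'\|$ of $(\mathbf G'^\dagger\mathbf G')^{-1}=\mathbf Z^{-2}$, which is block diagonal. $\square$

*Property B.2:* For any positive definite $\mathbf R_1,\dots,\mathbf R_Q$, there are sensor coordinates in which (24) holds for every projector $\mathbf P$.

*Proof:* Two positive definite matrices can be brought by one congruence to $\mathbf I$ and $\mathrm{diag}(e^{d_a})$. The function
$$t\mapsto j(\mathbf X;\mathrm{diag}(e^{td_a}))=\sum_{a,b}X_{ab}^2e^{t(d_b-d_a)}-\mathrm{tr}\,\mathbf X^2$$
is convex. Hence a weighted average of $j(\mathbf X;\cdot)$ at two matrices is at least its value at a third matrix, which does not depend on $\mathbf X$. Merging the domains one at a time, we find $\mathbf R_0$ such that $Tj(\mathbf X;\mathbf R_0)\le\sum_qn_qj(\mathbf X;\mathbf R_q)$ for all $\mathbf X$. We choose coordinates with $\mathbf R_0=\mathbf I$. Then
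$$T\|\mathbf P^{\rm a}\|^2\le\sum_qn_q\|\mathbf X_q^{\rm a}\|^2. \tag{35}$$

In an orthonormal eigenbasis of $\mathbf R_q$, we have $[\mathbf X_q]_{ab}=e^{u_{ab}}P_{ab}$, with $u_{ba}=-u_{ab}$. Entrywise, therefore,
$$X^{\rm s}=P^{\rm s}\cosh u+P^{\rm a}\sinh u,\qquad X^{\rm a}=P^{\rm s}\sinh u+P^{\rm a}\cosh u .$$
It follows that $X^{\rm s}-P^{\rm s}=\tanh(u/2)(X^{\rm a}+P^{\rm a})$, whence $\|\mathbf X_q^{\rm s}-\mathbf P^{\rm s}\|\le\|\mathbf X_q^{\rm a}\|+\|\mathbf P^{\rm a}\|$.

Moreover, $(\mathbf P-\boldsymbol\Pi)^2=\mathbf 0$ implies $\|\mathbf P^{\rm s}-\boldsymbol\Pi\|=\|\mathbf P^{\rm a}\|$. Thus $\|\boldsymbol\Delta_q\|\le2\|\mathbf X_q^{\rm a}\|+2\|\mathbf P^{\rm a}\|$. Squaring, summing and using (35) gives $|\boldsymbol\Delta|^2\le16\sum_qn_q\|\mathbf X_q^{\rm a}\|^2=8\ell^2(\mathbf P)$. $\square$

*Property B.3:* If $\overline{\mathbf R}=\mathbf R^{1/2}\mathbf S\mathbf R^{1/2}$, then $L(\mathbf B;\mathbf R)\le2L(\mathbf B;\overline{\mathbf R})+\frac m2\|\log\mathbf S\|^2$.

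*Proof:* Let $L(t)=L(\mathbf B;\mathbf R^{1/2}\mathbf S^t\mathbf R^{1/2})$. Let $\boldsymbol\Sigma$ be the sum of the orthogonal projectors onto the row spaces of the matrices $\mathbf B_i\mathbf R^{1/2}\mathbf S^{t/2}$. Its eigenvalues are the $\lambda_a$ of (3). Differentiating the log-determinants gives $2L'(t)=\mathrm{tr}\{(\boldsymbol\Sigma-\mathbf I)\log\mathbf S\}$.

For $0<\lambda\le m$ we have $(\lambda-1)^2\le2m(\lambda-1-\log\lambda)$, so $|L'|\le\sqrt{mL}\,\|\log\mathbf S\|$. Hence $\sqrt{L(0)}\le\sqrt{L(1)}+\frac12\sqrt m\,\|\log\mathbf S\|$, and we square this inequality. $\square$

## APPENDIX C
## DERIVATION OF (28)

*1) Fixed arguments.* An infinitesimal rotation $\boldsymbol\Omega_q$ of the eigenvectors of $\mathbf S_q$ changes each of $\mathbf S_q,\mathbf S_q^{-1},\mathbf C_q,\mathbf D_q$ by a commutator of norm at most $C\omega_q\|\boldsymbol\Omega_q\|$. It changes $\mathbf H_q$ by at most $C\omega_q^2\|\boldsymbol\Omega_q\|$. Hence
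$$|\mathrm{grad}f_2|\le C\sqrt r\,mV,\qquad|\mathrm{grad}f_3|+|\mathrm{grad}f_4|\le C\sqrt{mW}\,|\boldsymbol\Delta|,$$
where the second bound holds for an arbitrary sequence $\boldsymbol\Delta$. By Property A.2, with all norms taken under $E'$,
$$\|f_2-E'f_2\|_{L^p}\le C\sqrt{prm}\,V,\qquad\|f_k-E'f_k\|_{L^p}\le C\sqrt{pW}\,|\boldsymbol\Delta|\quad(k=3,4). \tag{36}$$

For $f_1$, we have $|\mathrm{grad}f_1|\le Cg$, where
$$g^2=\sum_qn_q^2\omega_q^2\big(\|\mathbf M\mathbf C_q\mathbf M'\|^2+\|\mathbf M'\mathbf D_q\mathbf M\|^2\big).$$
By irreducibility, $\mathbf C_q$ is isotropic in the space of traceless symmetric matrices. Thus $E'(\mathbf y^\dagger\mathbf C_q\mathbf z)^2\le C\|\mathbf C_q\|^2/m^2\le C\omega_q^2/m$ for unit vectors $\mathbf y,\mathbf z$, and likewise for $\mathbf D_q$. Using the singular value decompositions of $\mathbf M$ and $\mathbf M'$, each squared norm in $g^2$ is bounded by $r^2$ such terms. Hence $E'g^2\le Cr^2mV^2$.

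Furthermore, $g$ is Lipschitz with constant $C\max_qn_q\omega_q^2=CmW$. Applying Property A.2 first to $g$ and then to $f_1$,
$$\|f_1-E'f_1\|_{L^p}\le C\sqrt{p/m}\,\big(r\sqrt m\,V+\sqrt{pm}\,W\big)=C(r\sqrt p\,V+pW). \tag{37}$$

*2) Supremum over $\mathcal D$.* We use the random separation argument of Dudley [24]. Factoring $\mathbf Y$ and $\mathbf Y'$ shows that $\mathcal D$ lies in the image of a quadratic map of $s=4rm$ variables.

Consider $M$ points of $\mathcal D$ at mutual distances at least $\delta$ in the norm $|\cdot|$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some family of $h=s+\lceil2\pi\delta^{-1}\log M\rceil$ hyperplanes avoids all the points and separates all the pairs.

Property A.3 gives $M\le(8eh/s)^s$. For $y=s^{-1}\log M$, this implies $y\le\log(16e(1+\pi y/\delta))$, and hence $y\le C\log(2/\delta)$. This bound does not depend on the $\mathbf R_q$. By (36) and Property A.4, for fixed $\mathbf M$,
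$$\Big\|\sup_{\boldsymbol\Delta\in\mathcal D}|f_k-E'f_k|\Big\|_{L^p}\le C\sqrt W(\sqrt{rm}+\sqrt p),\qquad k=3,4. \tag{38}$$

*3) Supremum over $\mathcal B$.* Each element of $\mathcal B$ is a product of an $m\times r$ and an $r\times m$ contraction. By the volume argument, $\mathcal B$ has a $\frac18$-net in spectral norm with at most $e^{Crm}$ elements.

The difference between an element and its approximation has rank at most $2r$, so it is $\frac18$ times a sum of two elements of $\mathcal B$. The centered $f_k$ are linear in each of $\mathbf M$ and $\mathbf M'$ on which they depend. Their suprema are therefore at most twice the corresponding maxima over the net.

For $p=2rm$, the $L^p$ norm of a maximum of $e^{Crm}$ variables is at most $C$ times the largest of their $L^p$ norms. With this $p$, (36), (37) and (38) give (28). $\square$

## REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Second-order multidimensional ICA: Performance analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 9, pp. 4598–4610, 2012.

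[2] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, 1998, pp. 1941–1944.

[3] L. De Lathauwer, B. De Moor, and J. Vandewalle, "Fetal electrocardiogram extraction by source subspace separation," in *Proc. IEEE SP/ATHOS Workshop HOS*, 1995, pp. 134–138.

[4] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

[5] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[6] D. Lahat, J.-F. Cardoso, and H. Messer, "Blind separation of multi-dimensional components via subspace decomposition: Performance analysis," *IEEE Trans. Signal Process.*, vol. 62, no. 11, 2014.

[7] Y. Cai and R.-C. Li, "Perturbation analysis for matrix joint block diagonalization," *Linear Algebra Appl.*, vol. 581, 2019.

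[8] F. Bachoc, C. Muehlmann, K. Nordhausen, and J. Virta, "Large-sample properties of non-stationary source separation for Gaussian signals," arXiv:2209.10176, 2022.

[9] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[10] M. Reiß and M. Wahl, "Nonasymptotic upper bounds for the reconstruction error of PCA," *Ann. Statist.*, vol. 48, no. 2, 2020.

[11] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Ann. Statist.*, vol. 46, no. 1, 2018.

[12] J. Agterberg, "Statistically and computationally optimal estimation and inference of common subspaces," arXiv:2606.06483, 2026.

[13] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

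[14] M. Wahl, "Lower bounds for invariant statistical models with applications to principal component analysis," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 58, no. 3, 2022.

[15] K. Alyani, M. Congedo, and M. Moakher, "Diagonality measures of Hermitian positive-definite matrices with application to the approximate joint diagonalization problem," *Linear Algebra Appl.*, vol. 528, 2017.

[16] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 2, 2011.

[17] Y. Cai and C. Liu, "An algebraic approach to nonorthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 1, 2017.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. New York: Wiley, 1982.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.

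[21] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[22] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, vol. 1, 1994.

[23] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[24] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, no. 6, 1978.
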